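# The Price of Justified Representation in Temporal Voting: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the welfare cost of justified representation (JR) in temporal voting, where $n$ voters select one candidate in each of $\ell$ rounds. Teh (2026) proved that if $\ell\ge n$ and no ballot is empty, then imposing JR reduces the optimal utilitarian welfare by a factor of at most $\ell/(\ell-n+2\sqrt n-1)$. We give a proof of this theorem that uses one chain of inequalities, with no auxiliary claim and no case distinction. It also yields the exact price of JR for all $\ell\ge n$. We then recover the separation between JR and the stronger axioms, and obtain the NP-hardness and APX-hardness theorems of the same paper from a single, smaller reduction.

## 1 Introduction

A community that decides something every week can maximize total approval by always taking the most popular option. Some of its members may then lose every week. The *temporal voting* model describes such repeated choices, and its proportionality axioms say how often a group must be served. The basic axiom is justified representation (JR), and PJR, EJR and EJR+ are successively stronger.

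Serving a minority can mean passing over a popular candidate. Teh [2026a] measures this cost by the *price* of an axiom, the largest factor by which it can reduce the optimal welfare. The central bound of that paper (Theorem 3.3 there) concerns $n$ voters, $\ell\ge n$ rounds and nonempty ballots. It states that the price of JR is at most
$$\frac{\ell}{\ell-n+2\sqrt n-1}=\frac{\ell}{\ell-(\sqrt n-1)^2}.$$
In words, JR costs at most $(\sqrt n-1)^2$ average rounds of an optimal outcome, however long the horizon is.

This reading suggests two questions. (1) Can the lost rounds be counted directly? (2) What is their exact number in the worst case?

### 1.1 Our Contributions

In Section 3, we answer both questions. Suppose that the largest approval count in any round is $k$. Selecting a candidate with that count leaves $n-k$ voters to be served, and we give them the $n-k$ least valuable rounds. Each of these rounds keeps at least a $1/k$ fraction of its value. The loss is therefore at most
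$$(n-k)(1-1/k)\le(\sqrt n-1)^2$$
average rounds. This is the whole argument for the main bound (Theorem 3.2). A known example shows that the count is exact and also separates JR from the stronger axioms.

In Section 4, we add a simplification of the hardness results of Teh [2026a], replacing two reductions by one. The only external result used in our proofs is the hardness of vertex cover in cubic graphs, and it is needed only there. We do not revisit that paper's parameterized algorithms.

The main bound is proved in the text, and the remaining proofs are in the appendix.

### 1.2 Related Work

**Temporal voting.** JR originates in multiwinner voting [Aziz et al., 2017]. The temporal forms of JR and PJR are due to Bulteau et al. [2021], that of EJR to Chandak et al. [2024], and that of EJR+ to Phillips et al. [2025]. Elkind et al. [2025] study verification, and Teh [2026b] gives a stronger axiom that can be satisfied and verified efficiently.

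**Welfare-proportionality tradeoffs.** The closest works are Teh [2026a] and Elkind et al. [2024b, Thm. 5.6]. The latter contains the bound $n/(2\sqrt n-1)$ for $\ell=n$. The idea of keeping the winners of valuable rounds and handing the other rounds to unsatisfied voters comes from these papers, as does our lower-bound instance. Our contribution is the analysis, which Remark 3.4 compares with the earlier one.

For committees, square-root tradeoffs were established by Lackner and Skowron [2020], Elkind et al. [2024a] and Brill and Peters [2024]. Comparing the top or bottom of a sorted list of approval counts with its average is a standard step there; see the proof of Theorem 3.1 of Elkind et al. [2024a].

## 2 Preliminaries

We use the model of Teh [2026a] and write $[k]=\{1,\dots,k\}$. A *temporal election* $E$ has a finite candidate set $P$, a set $N$ of $n\ge1$ voters, and $\ell$ rounds. In round $r$, voter $i$ approves the set $s_{i,r}\subseteq P$. The election is *complete* if all these sets are nonempty, and *static* if they do not depend on $r$. A *group* is a nonempty set $S\subseteq N$. It *agrees* in round $r$ if $\bigcap_{i\in S}s_{i,r}\ne\varnothing$.

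An *outcome* is any $\mathbf o=(o_1,\dots,o_\ell)\in P^\ell$. We let $\mathrm{sat}_S(\mathbf o)$ count the rounds $r$ in which some member of $S$ approves $o_r$, and abbreviate $\mathrm{sat}_{\{i\}}$ to $\mathrm{sat}_i$.

### 2.1 Proportional Representation Axioms

**Definition 2.1 (JR/PJR/EJR).** An outcome $\mathbf o$ provides one of these axioms if the corresponding condition holds for every $t\in[\ell]$ and every group $S$ that agrees in at least $t$ rounds.

- JR: $\mathrm{sat}_S(\mathbf o)\ge\min(1,\lfloor t|S|/n\rfloor)$.
- PJR: $\mathrm{sat}_S(\mathbf o)\ge\lfloor t|S|/n\rfloor$.
- EJR: $\mathrm{sat}_i(\mathbf o)\ge\lfloor t|S|/n\rfloor$ for some $i\in S$.

In particular, an outcome that satisfies every voter at least once provides JR.

**Definition 2.2 (EJR+).** For $\sigma\in[n]$ and $\tau\in[\ell]$, a group $S$ is *$(\sigma,\tau)$-cohesive* if there are $\tau$ rounds in each of which at least $\sigma$ of its members approve a common candidate. An outcome $\mathbf o$ provides EJR+ if, for all such $\sigma,\tau,S$ and every round $r$ in which $S$ agrees, either (i) some $i\in S$ has $\mathrm{sat}_i(\mathbf o)\ge\lfloor\tau\sigma/n\rfloor$, or (ii) all members of $S$ approve $o_r$ in round $r$.

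Throughout, $\Phi$ denotes one of these four axioms.

### 2.2 Price of Proportional Representation

The *welfare* of $\mathbf o$ is $\mathrm{Util}(\mathbf o)=\sum_{i\in N}\mathrm{sat}_i(\mathbf o)$. Let $\mathrm{Util}^*(E)$ be its maximum over all outcomes, and $\mathrm{Util}^\Phi(E)$ its maximum over outcomes providing $\Phi$. When the latter is positive, set
$$\rho_\Phi(E)=\mathrm{Util}^*(E)/\mathrm{Util}^\Phi(E).$$
The *price* $\mathcal P^{n,\ell}(\Phi)$ is the supremum of this ratio over complete elections with $n$ voters and $\ell$ rounds.

Given $E$ and an integer $B$, the problem $\Phi$-UTIL asks whether some outcome providing $\Phi$ has welfare at least $B$. The problem $\Phi$-MaxUTIL asks for an outcome of maximum welfare among those providing $\Phi$.

## 3 Price of Proportional Representation

Our bounds are expressed through
$$\lambda_n=\max_{k\in[n]}\,(n-k)\Bigl(1-\frac1k\Bigr)=n+1-\min_{k\in[n]}\Bigl(k+\frac nk\Bigr).$$
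We have $k+n/k\ge2\sqrt n$ for every $k$, while $k=\lceil\sqrt n\rceil$ gives $k+n/k<2\sqrt n+1$. Hence
$$n-2\sqrt n<\lambda_n\le n-2\sqrt n+1<n.\tag{1}$$

We first record a lower bound for all four axioms.

**Proposition 3.1.** *Let $\ell\ge n$. Put $d=1$ if $\Phi$ is JR, and $d=\lfloor\ell/n\rfloor$ otherwise. Then $\mathcal P^{n,\ell}(\Phi)\ge\ell/(\ell-d\lambda_n)$.*

In the instance, $k$ voters share a candidate and every other voter has a candidate of her own. Each of these $n-k$ voters claims $d$ rounds, and each claimed round loses a $1-1/k$ fraction of its value.

We now prove the main bound, which shows that for JR no election is worse.

**Theorem 3.2** (cf. Teh [2026a, Thm. 3.3])**.** *Every complete election $E$ with $n$ voters and $\ell\ge n$ rounds satisfies*
$$\rho_{\mathrm{JR}}(E)\le\frac{\ell}{\ell-\lambda_n}\le\frac{\ell}{\ell-n+2\sqrt n-1}.$$
*The same bounds therefore hold for $\mathcal P^{n,\ell}(\mathrm{JR})$. This price is at most $(1+\varepsilon)/\varepsilon$ if $\ell=(1+\varepsilon)n$ with $\varepsilon>0$, and it tends to $1$ as $\ell/n\to\infty$.*

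*Proof.* In each round $r$, fix a most approved candidate, the *winner*, and let $a_r$ be its number of approvals. Then $\mathrm{Util}^*(E)=\sum_r a_r$. Renumber the rounds so that $a_1\ge\dots\ge a_\ell$, and put $k=a_1\in[n]$.

Let $R$ consist of the last $n-k$ rounds. Since $n-k<\ell$, round 1 is not in $R$. Give each of the $n-k$ voters who do not approve the winner in round 1 her own round of $R$, and select a candidate she approves in that round. Completeness makes this possible. Outside $R$, select the winners. The resulting outcome $\mathbf o$ satisfies every voter at least once, so it provides JR.

A round $r\in R$ loses welfare at most $a_r-1\le(1-1/k)a_r$, because $a_r\le k$. The rounds of $R$ have the smallest values $a_r$, so they carry at most an $(n-k)/\ell$ fraction of the total. Thus
$$\mathrm{Util}^*(E)-\mathrm{Util}(\mathbf o)\le\Bigl(1-\frac1k\Bigr)\sum_{r\in R}a_r\le\Bigl(1-\frac1k\Bigr)\frac{n-k}{\ell}\,\mathrm{Util}^*(E)\le\frac{\lambda_n}{\ell}\,\mathrm{Util}^*(E).$$
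Rearranging and applying (1) gives both bounds. For $\ell>n$ they place the price between $1$ and $\ell/(\ell-n)$, which gives the last two assertions. ∎

Proposition 3.1 and Theorem 3.2 match.

**Corollary 3.3.** *For all $\ell\ge n$, we have $\mathcal P^{n,\ell}(\mathrm{JR})=\ell/(\ell-\lambda_n)$.*

**Remark 3.4.** The proof of Teh [2026a] first isolates the $n$ least valuable rounds and proves a separate claim about this block. It splits the block into its $q$ best rounds, of total value $Q$, and a remainder whose largest value is $r$. After treating an empty remainder separately, it bounds the quotient
$$\frac{Q+n-q}{Q+(n-q)r}$$
by eliminating $Q$ through a monotonicity argument, then eliminating $q$, and then optimizing over $r$. Finally it transfers the claim to the full horizon by averaging.

For $\ell=n$, our outcome is essentially the one used there and by Elkind et al. [2024b]. The saving comes from bounding the loss: the single number $k$ controls both how many rounds are given away and what fraction of each is lost. This removes the block, the claim, the quotient and the case distinction. Corollary 3.3 is a by-product, and it could also be extracted from the earlier proof by keeping $r$ integral.

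Under the stronger axioms, the number $d$ in Proposition 3.1 grows with the horizon, so additional rounds do not dilute the loss.

**Theorem 3.5** (cf. Teh [2026a, Thm. 3.6])**.** *For every integer $a\ge2$ and every $n$, we have $\mathcal P^{n,an}(\mathrm{JR})\le a/(a-1)$, whereas $\mathcal P^{n,an}(\Phi)>\sqrt n/2$ for $\Phi\in\{\mathrm{PJR},\mathrm{EJR},\mathrm{EJR+}\}$.*

## 4 Computational Intractability Results

The outcome in Theorem 3.2 is found by counting and sorting, but finding the best proportional outcome is hard. Teh [2026a, Thms. 4.3 and 4.4] proves this for static elections by two reductions. One starts from exact cover and gives NP-hardness with at most four approvers per candidate. The other starts from vertex cover and gives APX-hardness with at most eight. The next statement contains both theorems.

**Theorem 4.1.** *For each $\Phi$, the problem $\Phi$-UTIL is NP-complete and $\Phi$-MaxUTIL is APX-hard on static elections with at most four approvers per candidate. Both statements remain true if, in addition, every voter approves at most three candidates.*

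The construction is a trimmed version of Teh's vertex cover reduction. We take $n=2\ell$, as in a committee reduction of Elkind et al. [2024a, Lemma 4.2]. Two voters then suffice to force an edge to be covered, and the welfare lost bounds the size of the cover directly.

## 5 Conclusion

The worst-case cost of JR is a product of two factors: $n-k$ rounds are given away, and each loses a $1-1/k$ fraction of its value. This product gives both the upper and the lower bound. The upper bound relies on the fact that satisfying every voter once is enough for JR. It therefore does not determine the exact prices of PJR, EJR and EJR+, and it would be interesting to find an equally direct count for them.

## References

- P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237, 2000.
- H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman and T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare*, 48, 2017.
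- M. Brill and J. Peters. Completing priceable committees: Utilitarian and representation guarantees for proportional multiwinner voting. *AAAI*, 2024.
- L. Bulteau, N. Hazon, R. Page, A. Rosenfeld and N. Talmon. Justified representation for perpetual voting. *IEEE Access*, 9, 2021.
- N. Chandak, S. Goel and D. Peters. Proportional aggregation of preferences for sequential decision making. *AAAI*, 2024.
- E. Elkind, P. Faliszewski, A. Igarashi, P. Manurangsi, U. Schmidt-Kraepelin and W. Suksompong. The price of justified representation. *ACM Transactions on Economics and Computation*, 2024a. Numbering as in arXiv:2112.05994.
- E. Elkind, T. Y. Neoh and N. Teh. Temporal elections: Welfare, strategyproofness, and proportionality. *ECAI*, 2024b. arXiv:2408.13637.
- E. Elkind, S. Obraztsova, J. Peters and N. Teh. Verifying proportionality in temporal voting. *AAAI*, 2025.
- M. Lackner and P. Skowron. Utilitarian welfare and representation guarantees of approval-based multiwinner rules. *Artificial Intelligence*, 288, 2020.
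- B. Phillips, E. Elkind, N. Teh and T. Wąs. Strengthening proportionality in temporal voting. arXiv:2505.22513, 2025.
- N. Teh. The price of proportional representation in temporal voting. arXiv:2605.11157, 2026a.
- N. Teh. Full justified representation in temporal voting: Efficient computation and verification. arXiv:2609.35826, 2026b.

# Appendix

## A Omitted Proofs in Section 3

Both remaining constructions are static, so we first spell out the axioms in that case (compare Teh [2026a, Lemma 4.2]). In a static election, a group agrees in all rounds or in none. In the first case we call it *agreeing* and define its *demand* as $D(S)=\lfloor\ell|S|/n\rfloor$.

**Lemma A.1.** *Let $\mathbf o$ be an outcome of a static election.*

*(a) If every agreeing group $S$ has a member $i$ with $\mathrm{sat}_i(\mathbf o)\ge D(S)$, then $\mathbf o$ provides all four axioms.*

*(b) Let $S$ be agreeing. If $\mathbf o$ provides JR, then $\mathrm{sat}_S(\mathbf o)\ge\min(1,D(S))$. If it provides PJR, EJR or EJR+, then $\mathrm{sat}_S(\mathbf o)\ge D(S)$.*

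*Proof.* Note that $\mathrm{sat}_S\ge\mathrm{sat}_i$ for $i\in S$.

(a) The axioms constrain only agreeing groups. Every threshold for $S$ is at most $D(S)$, since $t,\tau\le\ell$ and $\sigma\le|S|$.

(b) For JR, PJR and EJR, take $t=\ell$. For EJR+, take $(\sigma,\tau)=(|S|,\ell)$. If (i) holds, we are done. Otherwise (ii) holds in every round, and $\mathrm{sat}_S(\mathbf o)=\ell\ge D(S)$. ∎

### A.1 Proof of Proposition 3.1

Let $k$ attain the maximum defining $\lambda_n$. In every round, $k$ *core* voters approve only a candidate $z$, and each of the other $n-k$ voters approves only her own private candidate. This election $E$ is complete and static, and $\mathrm{Util}^*(E)=k\ell$.

To see that $\rho_\Phi(E)$ is defined, select each private candidate $\lfloor\ell/n\rfloor$ times and select $z$ in the remaining rounds, of which there are at least $k\ell/n$. Every agreeing group is a subset of the core or a single non-core voter. By Lemma A.1(a), this outcome provides $\Phi$, and its welfare is positive.

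By Lemma A.1(b), every outcome providing $\Phi$ selects each private candidate at least $d$ times. Each such round yields welfare $1$ in place of $k$. Hence
$$\mathrm{Util}^\Phi(E)\le k\ell-d(n-k)(k-1)=k(\ell-d\lambda_n),$$
and so $\rho_\Phi(E)\ge\ell/(\ell-d\lambda_n)$. ∎

### A.2 Proof of Theorem 3.5

For JR, apply Theorem 3.2 with $\varepsilon=a-1$. For the other axioms, Proposition 3.1 applies with $d=a$, and (1) gives
$$\mathcal P^{n,an}(\Phi)\ge\frac{n}{n-\lambda_n}>\frac{\sqrt n}{2}.\qquad∎$$

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.1

*Membership in NP.* There are at most $15|P|$ agreeing groups, since each is a nonempty subset of the approvers of one candidate. Such a group $S$ is $(\sigma,\tau)$-cohesive exactly when $\sigma\le|S|$. Each axiom can therefore be checked from its definition in polynomial time, as can the welfare threshold.

*Construction.* Minimum vertex cover in cubic graphs is NP-hard and APX-hard [Alimonti and Kann, 2000]. Let $G=(V,F)$ be a cubic graph whose smallest vertex cover has size $\kappa\ge1$. Then $\kappa\le|F|\le3\kappa$.

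The candidates are $V\cup F\cup\{z\}$. For each edge $e=\{u,v\}$, a voter $x_e$ approves $e$, $u$ and $v$, and a voter $y_e$ approves only $e$. Four further voters approve only $z$. Thus $z$ has four approvers, each vertex has three, and each edge has two. We have $n=2|F|+4$, and we set $\ell=|F|+2$, so that $D(S)=\lfloor|S|/2\rfloor$.

*From a cover to an outcome.* Select each vertex of a minimum cover once, and select $z$ in the other $\ell-\kappa\ge2$ rounds. The welfare is $4\ell-\kappa$. Groups of approvers of $z$ have demand at most $2$, which each member receives. Any other agreeing group with positive demand has demand $1$ and contains some $x_e$, who is satisfied because $e$ is covered. By Lemma A.1(a), the outcome provides $\Phi$.

*From an outcome to a cover.* Let $\mathbf o$ provide $\Phi$. Applying Lemma A.1(b) to $\{x_e,y_e\}$ shows that $\mathbf o$ selects $e$ or an endpoint of $e$, for every edge $e$. The selected vertices, together with one endpoint of each selected edge, thus form a vertex cover $C$. Every round that does not select $z$ yields welfare at most $3$, so $|C|\le4\ell-\mathrm{Util}(\mathbf o)$.

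The two directions give $\mathrm{Util}^\Phi(E)=4\ell-\kappa$. Hence $G$ has a cover of size at most $b$ exactly when $\mathrm{Util}^\Phi(E)\ge4\ell-b$, which proves NP-hardness. Moreover,
$$\mathrm{Util}^\Phi(E)\le4(3\kappa+2)-\kappa\le19\kappa
\qquad\text{and}\qquad
|C|-\kappa\le\mathrm{Util}^\Phi(E)-\mathrm{Util}(\mathbf o).$$
The construction is therefore an L-reduction with constants $19$ and $1$, which proves APX-hardness. ∎
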